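\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\def\Re{\mathbb{R}}
\def\I{\mathcal{I}}
\def\Z{\mathcal{Z}}
\def\V{\mathrm{V}}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{A Short Proof of the Tight Sparsity Bound for Sparse Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Tight Sparsity Bound}
\institute{}
\maketitle

\begin{abstract}
This paper revisits the squared $k$-support norm relaxation of sparse ridge regression when the feature matrix has rank $r$. Yi and Li recently showed that some optimal solution has at most $r+k-1$ nonzero entries, of which at most $r$ lie below the threshold that defines the norm. We prove both bounds by expanding one square and taking one vertex of a linear program. The proof needs no subdifferential formula and no first-order optimality condition. It also shows that every vector, optimal or not, can be made $(r+k-1)$-sparse without changing its fitted values or increasing its penalty. The single lemma behind the proof also recovers the tightness of the bound and the approximation ratios of Yi and Li.
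\end{abstract}

\section{Introduction}\label{sec:intro}
Sparse ridge regression fits a regularized linear model that may use only a prescribed number of features. Given data $X\in\Re^{n\times p}$ and $y\in\Re^n$, a weight $\lambda>0$, and an integer budget $1\le k\le p$, the problem is
\begin{equation}\label{eq:srr}
\V_{\mathrm{opt}}(k):=\min_{\beta\in\Re^p}\left\{f(\beta):=\frac1n\|y-X\beta\|_2^2+\lambda\|\beta\|_2^2 \ :\ \|\beta\|_0\le k\right\},
\end{equation}
where $\|\beta\|_0$ is the size of the support of $\beta$. Throughout, $X$ has rank $r\ge1$.

The standard convex relaxation \eqref{eq:rel} of this problem may select more than $k$ features. Yi and Li \cite{yi2026} proved that $r+k-1$ features always suffice and are sometimes necessary, and they built their approximation algorithms on this theorem. Our purpose is to give it a simpler proof.

The idea is to write $\beta_i=z_iw_i$, where $z\in[0,1]^p$ has sum at most $k$. The vector $w$ can be chosen so that replacing $z$ by \emph{any} other such vector does not increase the relaxed penalty. We may therefore minimize $\sum_i z_i$ while holding only the fitted values $X\beta$ fixed. This is a linear program with at most $r$ independent equations, and an optimal vertex gives the theorem.

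\subsection{Literature review}
Three lines of earlier work bear on our argument.

\medskip
\noindent\emph{Convex Relaxations.} Argyriou, Foygel, and Srebro \cite{argyriou2012} introduced the $k$-support norm and computed both it and its dual. McDonald, Pontil, and Stamos \cite{mcdonald2016} expressed its square as an infimum of weighted sums of squares, which identifies \eqref{eq:rel} with the perspective relaxation in \cite{xie2020}. Our Lemma~\ref{lem:factor} is a compact form of these known primal and dual descriptions. We prove it directly from the definition.

\medskip
\noindent\emph{Sparsity Bounds.} For $k=1$, the bound is the classical fact that an $\ell_1$-regularized problem has a solution supported on independent columns; see \cite{tibshirani2013}, and \cite{boyer2019} for general regularizers. For arbitrary $k$, Askari, d'Aspremont, and El Ghaoui \cite{askari2022} obtained $r+k+2$, and Li and Xie \cite{li2025} obtained $r+k$ through majorization. The proof of $r+k-1$ in \cite{yi2026} has four ingredients: a count of the large entries, a lemma showing that certain moves preserve the threshold and the norm, an orthogonality relation derived from the subdifferential formula of \cite{richard2014} and the optimality condition, and a repeated perturbation.

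Our method is closest to that of \cite{askari2022}, from which we take the product form $\beta_i=z_iw_i$ and the idea of freezing $w$ to get a linear program in $z$. That program has $r$ rows for the fit, one for the objective value, and one for the budget. We observe that the last two rows can both be removed. For our choice of $w$, the budget already controls the penalty, and the budget itself can serve as the objective. Saving a row by passing to an optimal vertex is a familiar device; see, e.g., Udell and Boyd \cite{udell2016}.

\medskip
\noindent\emph{Approximation Algorithms.} The parameter reduction and binary redistribution algorithms, and their ratios, are due to \cite{yi2026}. The latter relies on pipage rounding \cite{ageev2004}, analyzed through a concave potential as in \cite{harvey2014}.

\subsection{Contributions and Organization}
The sparsity bound and the ratios are results of Yi and Li. What we add is the following.
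\begin{enumerate}[(i)]
\item \textbf{A short proof.} We derive both parts of the sparsity bound \cite[Theorems 2 and 3]{yi2026} from one elementary lemma. The proof never needs to determine the threshold or the sorted order of the sparsified vector.
\item \textbf{Sparsification of arbitrary vectors.} Our construction does not involve $y$, $\lambda$, or the loss. It therefore applies to inexact solutions, such as those returned by first-order methods.
\item \textbf{Performance guarantees.} The same lemma replaces the auxiliary properties of the norm used in \cite{yi2026} to prove the approximation ratios.
\end{enumerate}

\noindent\textit{Organization:} Section~\ref{sec:bound} treats the sparsity bound, whose entire proof is in Subsection~\ref{subsec:proof}. Section~\ref{sec:algo} deduces the approximation ratios, and Section~\ref{sec:conclude} closes the paper.

\medskip
\noindent\textit{Notation:} We write $[p]=\{1,\dots,p\}$, and sums without a stated range run over $[p]$. The entrywise product of $z$ and $w$ is $z\circ w$, and $\Diag(w)$ is the matrix of the map $z\mapsto z\circ w$. The magnitudes of the entries of $\beta$, in order, are $|\beta|^\downarrow_1\ge\dots\ge|\beta|^\downarrow_p$, and $|\beta|^\downarrow_0:=\infty$. The $i$-th unit vector is $e_i$. A number is \emph{fractional} if it lies in $(0,1)$. Finally,
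\[
\Z_k:=\Big\{z\in[0,1]^p:\ \sum_i z_i\le k\Big\}.
\]

\section{Convex Relaxation and Sparsity Bound}\label{sec:bound}
In this section, we recall the relaxation, prove the sparsity bound, and explain how to compute a vector that meets it.

\subsection{Convex Relaxation}
We keep the definitions and symbols of \cite{yi2026}.

\begin{definition}[Squared $k$-support norm]\label{def:norm}
Given $\beta\in\Re^p$ and $k\in[p]$, let $\iota\in\{0,\dots,k-1\}$ and the threshold $\Delta=\Delta(\beta)$ be determined by
\[
(k-\iota)\Delta=\sum_{i>\iota}|\beta|^\downarrow_i,
\qquad
|\beta|^\downarrow_{\iota}>\Delta\ge|\beta|^\downarrow_{\iota+1}.
\]
The squared $k$-support norm and the redistribution index set of $\beta$ are
\[
\phi(\beta;k):=\sum_{i\le\iota}\big(|\beta|^\downarrow_i\big)^2+(k-\iota)\Delta^2,
\qquad
\I(\beta):=\{i\in[p]:0<|\beta_i|<\Delta\}.
\]
\end{definition}

The relaxation of \eqref{eq:srr} is
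\begin{equation}\label{eq:rel}
\V_{\mathrm{rel}}(k):=\min_{\beta\in\Re^p}\ \frac1n\|y-X\beta\|_2^2+\lambda\phi(\beta;k).
\end{equation}
We quote two standard facts, only to make this problem well posed. Exactly one $\iota$ satisfies the conditions of Definition~\ref{def:norm} \cite[Lemma 14]{nikolov2015}. Also, $\sqrt{\phi(\cdot\,;k)}$ is a norm \cite{argyriou2012}, so the minimum in \eqref{eq:rel} is attained.

\subsection{Factorization and Sparsity Bound}\label{subsec:proof}
We obtain the factor $w$ by raising the small magnitudes of $\beta$ to the threshold.

\begin{definition}[Envelope]\label{def:env}
The envelope of $\beta$ is the vector $w\in\Re^p$ with $|w_i|=\max\{|\beta_i|,\Delta(\beta)\}$, where $w_i$ is negative exactly when $\beta_i$ is.
\end{definition}

\begin{lemma}\label{lem:factor}
Let $\beta\in\Re^p$ have envelope $w$.
\begin{enumerate}[(i)]
\item We have $\beta=z\circ w$ for some $z\in\Z_k$, and $\sum_i z_iw_i^2\le\phi(\beta;k)$ for every $z\in\Z_k$.
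\item If $\beta=z\circ u$ with $z\in\Z_k$ and $u\in\Re^p$, then $\phi(\beta;k)\le\sum_i z_iu_i^2$. If equality holds, then $z_i$ is fractional for all $i\in\I(\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H:=\{i:|\beta_i|>\Delta\}$, so that $|H|=\iota$ and $\sum_{i\notin H}|\beta_i|=(k-\iota)\Delta$.

(i) The ratios $\beta_i/w_i$, with $0/0:=0$, lie in $[0,1]$. Their sum is $k$ if $\Delta>0$ and $\iota$ if $\Delta=0$, so they form the required vector. For every $z\in\Z_k$,
\[
\sum_i z_iw_i^2=\Delta^2\sum_i z_i+\sum_{i\in H}z_i(\beta_i^2-\Delta^2)
\le k\Delta^2+\sum_{i\in H}(\beta_i^2-\Delta^2)=\phi(\beta;k).
\]

(ii) We have
\begin{equation}\label{eq:inner}
w^\top\beta=\sum_{i\in H}\beta_i^2+\Delta\sum_{i\notin H}|\beta_i|=\phi(\beta;k).
\end{equation}
Together with Part (i), this gives
\[
0\le\sum_i z_i(u_i-w_i)^2=\sum_i z_iu_i^2-2w^\top\beta+\sum_i z_iw_i^2\le\sum_i z_iu_i^2-\phi(\beta;k).
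\]
Suppose the right side is zero. Then $z_i=1$ implies $\beta_i=u_i=w_i$, while $z_i=0$ implies $\beta_i=0$. In both cases $i\notin\I(\beta)$. \qed
\end{proof}

We can now prove the main theorem. Applied to any minimizer of \eqref{eq:rel}, it gives \cite[Theorems 2 and 3]{yi2026}.

\begin{theorem}\label{thm:main}
For every $\beta\in\Re^p$, there is a vector $\beta^*\in\Re^p$ with
\[
X\beta^*=X\beta,\qquad \phi(\beta^*;k)\le\phi(\beta;k),\qquad \|\beta^*\|_0\le r+k-1.
\]
If $\beta$ is optimal for \eqref{eq:rel}, then so is $\beta^*$, and we may also require $|\I(\beta^*)|\le r$.
\end{theorem}
\begin{proof}
Let $w$ be the envelope of $\beta$, and consider the linear program
\begin{equation}\label{eq:lp}
\min\Big\{\sum_i z_i\ :\ X\Diag(w)z=X\beta,\ \ z\in[0,1]^p\Big\}.
\end{equation}
By Lemma~\ref{lem:factor}(i), it has a feasible point in $\Z_k$, so an optimal vertex $z^*$ also lies in $\Z_k$. Set $\beta^*:=z^*\circ w$, so that $X\beta^*=X\beta$.

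The columns of $X\Diag(w)$ at the fractional entries of $z^*$ are linearly independent, since a dependency $d$ would make both points $z^*\pm\varepsilon d$ feasible for small $\varepsilon>0$. Hence $z^*$ has at most $r$ fractional entries. It has at most $k$ ones, and at most $k-1$ ones if some entry is fractional. Thus $\|\beta^*\|_0\le r+k-1$.

Applying Lemma~\ref{lem:factor}(ii) to $\beta^*$ with $u=w$, and then Lemma~\ref{lem:factor}(i) to $\beta$, we get
\[
\phi(\beta^*;k)\le\sum_i z_i^*w_i^2\le\phi(\beta;k).
\]
If $\beta$ is optimal, then $\beta^*$ is optimal and both inequalities are equalities. By Lemma~\ref{lem:factor}(ii), $z^*$ is then fractional on $\I(\beta^*)$, so $|\I(\beta^*)|\le r$. \qed
\end{proof}

\begin{remark}
Yi and Li also bound the number $\upsilon(\beta)$ of nonzero entries outside $\I(\beta)$. The ratios $\beta_i/w_i$ equal one on those entries, are positive on $\I(\beta)$, and sum to at most $k$. Hence $\upsilon(\beta)\le k-1$ whenever $\|\beta\|_0>k$. Their instance-dependent bound $\|\beta^*\|_0\le\upsilon(\beta^*)+r$ is a restatement of $|\I(\beta^*)|\le r$.
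\end{remark}

\begin{remark}
Theorem~\ref{thm:main} and its proof remain valid when the least squares term in \eqref{eq:rel} is replaced by any real-valued function of $X\beta$, convex or not. Extensions to other losses were anticipated in the conclusion of \cite{yi2026}.
\end{remark}

The bound cannot be improved \cite[Proposition 1]{yi2026}. Lemma~\ref{lem:factor} verifies this as well.

\begin{proposition}\label{prop:tight}
For all $r,k\ge1$ and $\lambda>0$, some instance of \eqref{eq:rel} of rank $r$ has exactly one minimizer, and this minimizer has $r+k-1$ nonzero entries.
\end{proposition}
\begin{proof}
The instance is given in Appendix~\ref{proof:tight}. \qed
\end{proof}

\subsection{Fit-Preserving Sparsification Algorithm}
The proof of Theorem~\ref{thm:main} uses only three properties of $z^*$: it is feasible for \eqref{eq:lp}, it lies in $\Z_k$, and it has at most $r$ fractional entries. The standard purification procedure of linear programming, written out as Algorithm~\ref{alg:sparse}, finds such a point without solving \eqref{eq:lp}. As in \cite{yi2026}, we count operations after $X$ has been reduced to $r$ independent rows.

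\begin{algorithm}[ht]
\caption{Fit-Preserving Sparsification}\label{alg:sparse}
\begin{algorithmic}[1]
\State \textbf{Input:} Any $\beta\in\Re^p$, a matrix $X\in\Re^{r\times p}$ of rank $r$, and $k\in[p]$
\State \textbf{if} $\Delta(\beta)=0$ \textbf{then return} $\beta$
\State Form the envelope $w$, the ratios $z_i=\beta_i/w_i$, and $A=X\Diag(w)$
\State Choose a set $B$ indexing $r$ independent columns of $A$
\While{$z_j$ is fractional for some $j\notin B$}
\State Take $d$ supported on $B\cup\{j\}$ with $Ad=0$, $|d_j|=1$, and $\sum_i d_i\le0$
\State Replace $z$ by $z+\delta d$ for the largest $\delta\ge0$ that keeps it in $[0,1]^p$
\State If $z_j$ is still fractional, swap $j$ into $B$ for an $i$ with $d_i\ne0$ and $z_i\in\{0,1\}$
\EndWhile
\State \textbf{return} $z\circ w$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Algorithm~\ref{alg:sparse} computes a vector $\beta^*$ with the properties in Theorem~\ref{thm:main}, using $\mathcal{O}(p\log p+pr^2)$ arithmetic operations.
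\end{proposition}
\begin{proof}
If $\Delta(\beta)=0$, then $\|\beta\|_0<k$ and $\I(\beta)=\emptyset$. Otherwise $w$ has no zero entry, so $A$ has rank $r$. Each pass preserves $Az=X\beta$ and $z\in\Z_k$. The index $i$ in Step 8 exists because $\delta$ is maximal, and $B$ remains a basis because $d_i\ne0$. Each pass lowers by one the number of fractional entries outside $B$. After at most $p-r$ passes, $z$ therefore has the three required properties.

Sorting gives $\Delta(\beta)$ in $\mathcal{O}(p\log p)$ operations. Gaussian elimination gives $B$ and the inverse of the basis matrix in $\mathcal{O}(pr^2)$. With rank-one updates of this inverse, a pass costs $\mathcal{O}(r^2)$. \qed
\end{proof}

The cost stated in \cite[Proposition 2]{yi2026} is $\mathcal{O}(p\log p+(p-r)r^3)$. The lower cost per pass here is due only to the usual basis update.

\section{Relax-and-Sparsify Approximation Guarantees}\label{sec:algo}
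In this section, we recover \cite[Theorems 4 and 5]{yi2026}. The arguments follow the outline of that paper, with Lemma~\ref{lem:factor} supplying every property of $\phi$ that they need. First, \eqref{eq:inner} gives
\begin{equation}\label{eq:l2}
\|\beta\|_2^2\le\phi(\beta;k).
\end{equation}
Equality holds when $\|\beta\|_0\le k$, by Lemma~\ref{lem:factor}(ii) with $u=\beta$ and $z$ the indicator of the support. Hence $\V_{\mathrm{rel}}(k)\le\V_{\mathrm{opt}}(k)$, and it suffices to prove ratios against $\V_{\mathrm{rel}}(k)$.

Fix a minimizer $\beta^*$ of \eqref{eq:rel} with $|\I(\beta^*)|\le r$, and let $w$ be its envelope. If $\|\beta^*\|_0\le k$, then $\beta^*$ solves \eqref{eq:srr}, and the algorithms return it. We therefore assume $\|\beta^*\|_0>k$. Then $\Delta:=\Delta(\beta^*)>0$, the ratios $z_i:=\beta^*_i/w_i$ sum to $k$, and they are fractional exactly on the nonempty set $\I:=\I(\beta^*)$.

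\subsection{Parameter Reduction}
Suppose $k\ge r$, and let $q:=k-r+1$. Parameter reduction solves \eqref{eq:rel} with $q$ in place of $k$ and sparsifies the solution. By Theorem~\ref{thm:main}, the resulting minimizer $\tilde\beta$ has at most $r+q-1=k$ nonzero entries.

\begin{theorem}
We have $f(\tilde\beta)\le\frac kq\V_{\mathrm{rel}}(k)$. If $\|\beta^*\|_1<q\|\beta^*\|_\infty$, then also $f(\tilde\beta)\le q\V_{\mathrm{rel}}(k)$.
\end{theorem}
\begin{proof}
By \eqref{eq:l2}, $f(\tilde\beta)\le\V_{\mathrm{rel}}(q)\le\frac1n\|y-X\beta^*\|_2^2+\lambda\phi(\beta^*;q)$. Both claimed ratios are at least one, so it remains to compare $\phi(\beta^*;q)$ with $\phi(\beta^*;k)$. Applying Lemma~\ref{lem:factor}(ii) with parameter $q$ to $\beta^*=(\frac qk z)\circ(\frac kq w)$ gives
\[
\phi(\beta^*;q)\le\frac kq\sum_i z_iw_i^2\le\frac kq\,\phi(\beta^*;k).
\]
Under the extra condition, the numbers $|\beta_i^*|/\|\beta^*\|_\infty$ form a vector in $\Z_q$. Taking $u_i=\pm\|\beta^*\|_\infty$ in Lemma~\ref{lem:factor}(ii) and using \eqref{eq:l2}, we get $\phi(\beta^*;q)\le q\|\beta^*\|_\infty^2\le q\,\phi(\beta^*;k)$. \qed
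\end{proof}

\subsection{Binary Redistribution}
A \emph{binary redistribution} is a vector $\hat z\circ w$, where $\hat z\in\{0,1\}^p$ has sum $k$ and agrees with $z$ outside $\I$. It is feasible for \eqref{eq:srr}. One algorithm of \cite{yi2026} returns the binary redistribution with the smallest loss $\|y-X(\hat z\circ w)\|_2^2$.

The other algorithm uses pipage rounding, starting from $z$. As long as the current point is not binary, it has two fractional entries $i$ and $j$, since its sum is an integer. The line through it in direction $e_i-e_j$ meets $[0,1]^p$ in a segment, and the algorithm moves to the endpoint with the smaller loss. Each move makes another entry binary. The rule for choosing the pair does not matter below.

\begin{theorem}
Let $L$ be the largest eigenvalue of $X^\top X$. The output $\hat\beta$ of either algorithm satisfies
\[
f(\hat\beta)\le\left[1+\frac{L}{\lambda n}\min\left\{\frac{r-1}{k+r-1},\frac{r}{4k}\right\}\right]\V_{\mathrm{rel}}(k).
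\]
\end{theorem}
\begin{proof}
Since $w_i^2=\Delta^2$ on $\I$, every binary redistribution has squared Euclidean norm $\sum_i z_iw_i^2=w^\top\beta^*=\phi(\beta^*;k)$. Only the loss varies, so it suffices to treat pipage rounding.

The function $\Psi(\beta):=\|y-X\beta\|_2^2-L\|\beta\|_2^2$ is concave. The two endpoints in a pipage step differ by exchanging entries $i$ and $j$, so their products with $w$ have the same Euclidean norm. The chosen endpoint therefore has the smaller value of $\Psi$, and by concavity the step does not increase $\Psi$. Thus $\Psi(\hat\beta)\le\Psi(\beta^*)$.

Let $s:=\sum_{i\in\I}z_i$, an integer with $1\le s\le\min\{k,r\}$. Cauchy--Schwarz gives $\sum_{i\in\I}z_i^2\ge s^2/r$, and Definition~\ref{def:norm} gives $k\Delta^2\le\phi(\beta^*;k)\le\V_{\mathrm{rel}}(k)/\lambda$. Hence
\begin{align*}
f(\hat\beta)-\V_{\mathrm{rel}}(k)&\le\frac Ln\big(\|\hat\beta\|_2^2-\|\beta^*\|_2^2\big)
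=\frac{L\Delta^2}{n}\sum_{i\in\I}z_i(1-z_i)\\
&\le\frac{L}{\lambda n}\cdot\frac{s(r-s)}{kr}\,\V_{\mathrm{rel}}(k).
\end{align*}
The inequality $s(r-s)\le r^2/4$ gives the term $r/(4k)$. For the other term,
\[
\frac sk\cdot\frac{r-s}{r}\le\frac{s+r-1}{k+r-1}\cdot\frac{r-s}{r}
=\frac{r(r-1)-s(s-1)}{r(k+r-1)}\le\frac{r-1}{k+r-1},
\]
where the first inequality uses $s\le k$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclude}
Every vector $\beta$ lies in a polytope $\{z\circ w:z\in\Z_k\}$ on which the squared $k$-support norm never exceeds $\phi(\beta;k)$. Given this, the sparsity bound of Yi and Li is a count of the nonzero entries at a vertex of a linear program. The loss plays no part in the construction, so the same sparsification is available for inexact solutions and for other models whose loss depends only on $X\beta$.

\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:tight}}\label{proof:tight}
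\begin{proof}
We use a variant of the instance in \cite{yi2026}. Let $n:=r$ and $p:=r+k-1$. The first $k-1$ columns of $X$ all equal $2e_1$, and the last $r$ columns form the identity matrix. Let $1_r$ be the all-ones vector and $u:=X^\top1_r$, so that $u_i=2$ for $i<k$ and $u_i=1$ for $i\ge k$. Define $z^\circ\in\Z_k$ by $z^\circ_i:=1$ for $i<k$ and $z^\circ_i:=1/r$ for $i\ge k$, and set
\[
\beta^\circ:=z^\circ\circ u,\qquad y:=X\beta^\circ+r\lambda1_r.
\]
Up to an additive constant, the objective of \eqref{eq:rel} is
\begin{equation}\label{eq:tight}
\frac1r\|X(\beta-\beta^\circ)\|_2^2+\lambda\big(\phi(\beta;k)-2u^\top\beta\big).
\end{equation}
Write $\beta=z\circ w$ as in Lemma~\ref{lem:factor}(i). Then
\begin{equation}\label{eq:tight2}
\phi(\beta;k)-2u^\top\beta\ \ge\ \sum_i z_i(w_i-u_i)^2-\sum_i z_i-3\sum_{i<k}z_i\ \ge\ -(4k-3).
\end{equation}
By Lemma~\ref{lem:factor}(ii), $\phi(\beta^\circ;k)\le\sum_i z_i^\circ u_i^2=u^\top\beta^\circ=4k-3$. Hence $\beta^\circ$ minimizes both terms of \eqref{eq:tight}, and every minimizer $\beta$ must do the same.

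Equality in \eqref{eq:tight2} forces $z_i=1$ and $w_i=2$ for $i<k$, so $\beta_i=\beta^\circ_i$ for these $i$. The equation $X\beta=X\beta^\circ$ then fixes the remaining $r$ entries. Thus $\beta^\circ$ is the only minimizer, and all of its $r+k-1$ entries are positive. \qed
\end{proof}

\end{document}
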